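# A short proof of the Zhou–Wang theorem on variational inequalities over common fixed points of Lipschitz quasi-pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou and Wang proved strong convergence of an Ishikawa-type steepest descent method for a Lipschitz, strongly monotone variational inequality in a real Hilbert space. The constraint set is the nonempty common fixed point set of finitely many Lipschitz quasi-pseudocontractions $T_i$, with each $I-T_i$ demiclosed at zero. We give a short, self-contained proof under their conditions on the parameters. It needs no preliminary bound on the iterates, no distinction between monotone and nonmonotone errors, and no auxiliary lemma on real sequences.

**MSC:** 47J25; 47J20; 47H09

**Keywords:** variational inequality; hybrid steepest descent method; Ishikawa iteration; quasi-pseudocontraction

## 1 Introduction and preliminaries

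Throughout, $H$ is a real Hilbert space and $\Omega\subset H$ is nonempty, closed and convex. The mapping $F:\Omega\to H$ is $k$-Lipschitz and $\eta$-strongly monotone, where $k,\eta>0$:

$$\|Fx-Fy\|\le k\|x-y\|,\qquad \langle Fx-Fy,x-y\rangle\ge\eta\|x-y\|^2\qquad(x,y\in\Omega).$$

For a nonempty closed convex set $C\subset\Omega$, we look for $x^*\in C$ with

$$\langle Fx^*,w-x^*\rangle\ge0\quad\text{for all }w\in C.\tag{1.1}$$

The metric projection $P_C$ is nonexpansive, and $P_Cv$ is the unique $z\in C$ with $\langle v-z,w-z\rangle\le0$ for all $w\in C$. Hence, for any $\mu>0$, (1.1) says that $x^*=P_C(I-\mu F)x^*$. Since

$$\|(I-\mu F)x-(I-\mu F)y\|^2\le(1-2\mu\eta+\mu^2k^2)\|x-y\|^2,$$

the mapping $P_C(I-\mu F)$ is a contraction when $0<\mu<2\eta/k^2$. By Banach's theorem, (1.1) has exactly one solution.

Yamada's hybrid steepest descent method [1] finds this solution without evaluating $P_C$ when $C$ is the common fixed point set of nonexpansive mappings. Zhou and Wang [2] treated a larger class. A mapping $T:\Omega\to\Omega$ is *quasi-pseudocontractive* if $\operatorname{Fix}(T)\ne\emptyset$ and

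$$\|Tv-p\|^2\le\|v-p\|^2+\|v-Tv\|^2\qquad(v\in\Omega,\ p\in\operatorname{Fix}(T)).$$

On expanding the left side, this inequality becomes

$$\langle Tv-v,v-p\rangle\le0\quad\text{for all }v\in\Omega.\tag{1.2}$$

The mapping $I-T$ is *demiclosed at zero* if $Tw=w$ whenever $v_n\in\Omega$, $v_n\rightharpoonup w$ weakly and $v_n-Tv_n\to0$ in norm.

Let $T_1,\dots,T_N:\Omega\to\Omega$ be quasi-pseudocontractions with Lipschitz constants $L_i$, and put $L=\max_iL_i$. The method of [2] inserts an Ishikawa step [3] into Yamada's scheme. From $x_1\in\Omega$ it computes

$$\begin{cases}
y_{ni}=(1-\alpha_{ni})x_n+\alpha_{ni}T_ix_n,\qquad i=1,\dots,N,\\[2pt]
u_n=\beta_{n0}x_n+\sum_{i=1}^N\beta_{ni}T_iy_{ni},\\[2pt]
x_{n+1}=P_\Omega(u_n-\lambda_n\mu Fu_n).
\end{cases}\tag{1.3}$$

Here $0<\mu<2\eta/k^2$, and there are constants $a,b,\alpha$ such that

(i) $0<a<\beta_{ni}<b<1$ for $0\le i\le N$, and $\sum_{i=0}^N\beta_{ni}=1$;

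(ii) $\lambda_n\in(0,1)$, $\lambda_n\to0$ and $\sum_n\lambda_n=\infty$;

(iii) $\sum_{j=1}^N\beta_{nj}\le\alpha_{ni}\le\alpha<\dfrac1{1+\sqrt{1+L^2}}$ for $1\le i\le N$.

In [2], the positivity of $a$ is implicit, and the bound $\alpha_{ni}\le\alpha$ is misprinted with "$i=1,2$". The proof there uses both conditions as stated here, and Section 3 shows that these readings are necessary.

Zhou and Wang first prove that $\{x_n\}$ is bounded, using a contraction lemma of Yamada. They then apply a lemma of Xu [4] if $\|x_n-x^*\|$ eventually decreases, and a lemma of Maingé [5] if it does not.

The closest alternative is a reduction to general theory. The Ishikawa step is quasi-nonexpansive [6, 7], and there are convergence theorems for sequences of strongly quasi-nonexpansive mappings, such as those of Cegielski and Zalas [8] and Aoyama and Kohsaka [9]. See [10, Section 2.4] for an account, and [11] for a simplification of a related result by this route. Such a reduction moves the convergence argument into the theorem cited. In the proofs known to us, that argument again starts with boundedness and then deals with a nonmonotone sequence of errors. Lemmas designed for the second task appear in [12, 13] and [14, Lemma 3.1].

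In this paper both stages are replaced by one inequality, (2.2), which is proved by a single passage to a weakly convergent subsequence. The inequality is in the spirit of Ehrling's lemma. The device of dividing the residual by the step size is not ours: we recall it from work on split feasibility problems, where it is combined with a boundedness proof and Xu's lemma, although we cannot name its first occurrence. Here we also give up part of the strong monotonicity, which makes the boundedness proof unnecessary.

We need two lemmas. Their conclusions are known; see [2, 3, 6, 7]. We prove the first by expanding about the intermediate point, as in the analysis of Korpelevich's extragradient method [15]. The second follows from the first by Minty's idea [16] of describing a solution set by half-spaces.

**Lemma 1.1** *Let $T:\Omega\to\Omega$ be $L$-Lipschitz, and let $p\in\Omega$ satisfy (1.2). For $x\in\Omega$ and $\theta\in[0,1]$, put $y=x+\theta(Tx-x)$ and $z=x+\theta(Ty-x)$. Then*

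$$\|z-p\|^2\le\|x-p\|^2-(1-2\theta-L^2\theta^2)\|y-x\|^2.$$

*Proof* Expanding both squares about $y$ gives

$$\|z-p\|^2-\|x-p\|^2=\|z-y\|^2-\|y-x\|^2+2\theta\langle Ty-x,y-p\rangle.$$

Now $\|z-y\|=\theta\|Ty-Tx\|\le L\theta\|y-x\|$, and (1.2) at $y$ and at $x$ gives

$$\langle Ty-x,y-p\rangle=\langle Ty-y,y-p\rangle+\theta\langle Tx-x,x-p\rangle+\|y-x\|^2\le\|y-x\|^2.\qquad\square$$

**Lemma 1.2** *If $T:\Omega\to\Omega$ is Lipschitz and quasi-pseudocontractive, then $\operatorname{Fix}(T)$ is closed and convex.*

*Proof* The points $p\in\Omega$ satisfying (1.2) form a closed convex set containing $\operatorname{Fix}(T)$. For any such $p$, Lemma 1.1 with $x=p$ and small $\theta>0$ forces $y=p$, that is, $Tp=p$. $\square$

## 2 Main results

**Theorem 2.1** (Zhou and Wang [2, Theorem 2.1]) *Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:\Omega\to H$ be $k$-Lipschitz and $\eta$-strongly monotone. For $i=1,\dots,N$, let $T_i:\Omega\to\Omega$ be $L_i$-Lipschitz and quasi-pseudocontractive, with $I-T_i$ demiclosed at zero. Suppose that $C=\bigcap_i\operatorname{Fix}(T_i)\ne\emptyset$, that $0<\mu<2\eta/k^2$, and that (i)–(iii) hold. Then the sequence $\{x_n\}$ given by (1.3) converges in norm to the unique solution $x^*$ of (1.1), and $x^*=P_C(I-\mu F)x^*$.*

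*Proof* By Lemma 1.2, $C$ is closed and convex. As shown in Section 1, (1.1) therefore has a unique solution $x^*$, and $x^*=P_C(I-\mu F)x^*$. Put

$$t_n=\mu\lambda_n,\qquad s_n=\|x_n-x^*\|^2,\qquad R_n=\delta\sum_{i=1}^N\alpha_{ni}\beta_{ni}\|x_n-T_ix_n\|^2,$$

where $\delta=1-2\alpha-L^2\alpha^2$ is positive by (iii).

*Step 1.* Let $z_{ni}=x_n+\alpha_{ni}(T_iy_{ni}-x_n)$. Then

$$u_n=x_n+\sum_{i=1}^N\frac{\beta_{ni}}{\alpha_{ni}}(z_{ni}-x_n).$$

By (iii), the weights $\beta_{ni}/\alpha_{ni}$ have sum at most $1$, so $u_n$ is a convex combination of $x_n,z_{n1},\dots,z_{nN}$. Lemma 1.1 and the convexity of $\|\cdot\|^2$ give

$$\|u_n-x^*\|^2\le s_n-R_n.\tag{2.1}$$

*Step 2.* Fix $\varepsilon>0$. We claim that, for all large $n$,

$$2\langle Fx^*,x^*-u_n\rangle\le\varepsilon+\frac\eta2\|u_n-x^*\|^2+\frac{R_n}{2t_n}.\tag{2.2}$$

Suppose that (2.2) fails for all $n$ in an infinite set $J$. On $J$, the left side exceeds each of the three terms on the right. Comparison with the second term gives $\|u_n-x^*\|\le4\|Fx^*\|/\eta$, and comparison with the third then gives $R_n=O(t_n)$. Since $\alpha_{ni}\beta_{ni}\ge a^2$ and $t_n\to0$, we obtain $x_n-T_ix_n\to0$ along $J$ for every $i$. Hence, along $J$,

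$$\|u_n-x_n\|\le\max_i\|T_iy_{ni}-x_n\|\le(1+L)\max_i\|T_ix_n-x_n\|\to0.$$

Thus $u_n$ and $x_n$ have a common weak limit $w$ along a subsequence of $J$, and $w\in C$ by demiclosedness. Comparison with the first term now gives $2\langle Fx^*,x^*-w\rangle\ge\varepsilon$, contrary to (1.1).

*Step 3.* By the assumptions on $F$,

$$\langle Fu_n,u_n-x^*\rangle\ge\eta\|u_n-x^*\|^2+\langle Fx^*,u_n-x^*\rangle,\qquad
\|Fu_n\|^2\le2k^2\|u_n-x^*\|^2+2\|Fx^*\|^2.$$

Choose $m$ so that, for $n\ge m$, (2.2) holds and $2k^2t_n\le\eta/2$, $2t_n\|Fx^*\|^2\le\varepsilon$ and $\eta t_n\le1/2$. For these $n$, the nonexpansiveness of $P_\Omega$, the two bounds above, (2.2) and (2.1) give in turn

$$\begin{aligned}
s_{n+1}&\le\|u_n-x^*-t_nFu_n\|^2\\
&\le(1-2\eta t_n+2k^2t_n^2)\|u_n-x^*\|^2+2t_n\langle Fx^*,x^*-u_n\rangle+2t_n^2\|Fx^*\|^2\\
&\le(1-\eta t_n)\|u_n-x^*\|^2+\tfrac12R_n+2\varepsilon t_n\\
&\le(1-\eta t_n)s_n+2\varepsilon t_n.
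\end{aligned}$$

Subtracting $2\varepsilon/\eta$ and iterating, we get

$$s_{n+1}-\frac{2\varepsilon}\eta\le\Big(s_m-\frac{2\varepsilon}\eta\Big)\prod_{j=m}^n(1-\eta t_j).$$

The product tends to $0$ because $\sum_jt_j=\infty$. So $\limsup_ns_n\le2\varepsilon/\eta$ for every $\varepsilon>0$, and $x_n\to x^*$. $\square$

**Remark 2.1** The two cases in [2] serve to find indices at which the residuals $x_n-T_ix_n$ are small and which also control the whole sequence. Here boundedness and small residuals are needed only at the indices where (2.2) fails, and the failure itself supplies both. Besides the properties of projections and Banach's theorem, the proof uses only that a bounded sequence in $\Omega$ has a subsequence converging weakly to a point of $\Omega$.

The same proof allows any $\mu>0$, as well as weights that tend to zero slowly enough.

**Corollary 2.1** *Let $\Omega$, $F$, $T_i$ and $C$ be as in Theorem 2.1. Let $\mu$, $\lambda_n$, $\alpha_{ni}$ and $\beta_{ni}$ be positive, with $\sum_{i=0}^N\beta_{ni}=1$ and $\alpha_{ni}\le\alpha<1/(1+\sqrt{1+L^2})$. Suppose that*

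$$\sum_{i=1}^N\frac{\beta_{ni}}{\alpha_{ni}}\le1\ \text{ for all }n,\qquad\sum_n\lambda_n=\infty,\qquad\frac{\lambda_n}{\alpha_{ni}\beta_{ni}}\to0\quad(1\le i\le N).$$

*Then the sequence given by (1.3) converges in norm to the solution of (1.1).*

*Proof* The solution of (1.1) does not depend on $\mu$. The first displayed condition is the one used in Step 1. In Step 2, the third condition turns $R_n=O(t_n)$ into $x_n-T_ix_n\to0$ along $J$. It also implies $t_n\to0$, so Step 3 is unchanged. $\square$

## 3 Numerical examples

Two exactly solvable examples justify our reading of (i) and (iii). In both, $H=\Omega=\mathbb R$, $Fx=x-1$, $\mu=1$ and $\lambda_n=1/(n+2)$. The mappings $T_i$ satisfy the hypotheses of Theorem 2.1 with $C=\{0\}$, so $x^*=0$.

**Example 3.1** Take $N=1$, $T_1=0$, $L=1$, $\alpha_{n1}=1/3$, $\beta_{n1}=\lambda_n$ and $\beta_{n0}=1-\lambda_n$. Then $x_{n+1}=(1-\lambda_n)^2x_n+\lambda_n$. From $x_1=3/4$, induction gives

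$$x_n=\frac{n+2}{2(n+1)}\to\frac12\ne x^*.$$

So $a=0$ cannot be allowed in (i). Since $\lambda_n/(\alpha_{n1}\beta_{n1})=3$, the last condition of Corollary 2.1 also cannot be weakened to boundedness.

**Example 3.2** Take $N=3$, $T_1=T_2=I$ and $T_3=-3I$, so that $L=3$. Let

$$\alpha_{n1}=\alpha_{n2}=\alpha=\tfrac15,\qquad\alpha_{n3}=\tfrac13,\qquad\beta_{n0}=\tfrac45,\qquad\beta_{n1}=\beta_{n2}=\beta_{n3}=\tfrac1{15}.$$

Conditions (i)–(iii) hold, except for $\alpha_{n3}\le\alpha$. Here $y_{n3}=-x_n/3$, so $T_iy_{ni}=x_n$ for every $i$ and $u_n=x_n$. Hence $x_{n+1}-1=(1-\lambda_n)(x_n-1)$, and $x_n\to1\ne x^*$. The upper bound in (iii) therefore cannot be restricted to $i=1,2$.
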